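# A Short Proof of Predictor-Based Output Feedback Stabilization for Globally Lipschitz Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic showed that globally Lipschitz strict-feedback systems with known, constant, arbitrarily long input and output delays are exponentially input-to-state stabilized by a sampled-data high-gain observer, an approximate predictor and a linear feedback with zero-order hold. Their theorem requires a large observer gain, fast sampling and holding, and an accurate predictor. We give a short, self-contained proof. The initial histories are rewritten as disturbances, which removes the separate analysis of the start-up phase. One scalar inequality, applied once to the observer and once to the plant, then gives the result. The proof works under weaker restrictions on the periods, allows non-uniform holding, and yields constants that do not depend on the sampling schedule.

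**Keywords:** delay systems, predictor feedback, sampled-data observers, input-to-state stability.

## 1. Introduction

<u>Summary of Results of the Paper.</u> Our subject is Theorem 3.2 of Karafyllis and Krstic [1], which is also the main theorem of the journal version [2]. It gives an exponential input-to-state stability estimate for a globally Lipschitz plant under observer-based predictor feedback, subject to three explicit inequalities on the design parameters. We prove a statement that contains it (Theorem 2.2) and use no lemma from [1,2].

The preprint [1] has a second, independent theorem, for plants with an explicit solution map. Its proof is already brief. We record it in Section 4, for a closed control set, and claim no simplification there.

<u>Problem Statement and Literature.</u> The plant and its measurements are

$$\dot x(t)=Ax(t)+f(x(t))+bu(t-\tau)+g(x(t),u(t))d(t),\qquad y(\tau_i)=c'x(\tau_i-r)+\xi(\tau_i).\tag{1.1}$$

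Here $x(t)\in\Re^n$, $u(t)\in\Re$, $Ax=(x_2,\dots,x_n,0)'$, $b=(0,\dots,0,1)'$ and $c=(1,0,\dots,0)'$. The delays $r,\tau\ge0$ are known, and $h:=r+\tau>0$. The disturbance $d$ and the measurement error $\xi$ are measurable and locally bounded. The matrix $g=\mathrm{diag}(g_1,\dots,g_n)$ is locally Lipschitz with $|g_i|\le G$. Each $f_i$ depends only on $(x_1,\dots,x_i)$, vanishes at zero, and is globally Lipschitz with constant $L$.

The controller of [1] combines the high-gain observer [4], the inter-sample output predictor [5] and the approximate predictor [6]. The monograph [3] treats the wider subject; our comparisons are with [1,2].

In both [1] and [2] the proof rests on four technical lemmas. Two of them bound the growth of the hybrid solution, reset by reset and holding interval by holding interval. They are needed because the other two, on the observer error and the control error, apply only after a start-up period. A final small-gain computation joins the four. The growth bounds leave a factor in the estimate that becomes arbitrarily large when early samples are close together.

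<u>Simplifications Provided in the Paper.</u> The proof below differs in two ways.

*1st Simplification:* We freeze the state at $x(0)$ for negative times and charge the discrepancy to the disturbance and the measurement error. The error equations then hold from $t=0$. The two growth lemmas are no longer needed, and the schedule-dependent factor disappears with them.

*2nd Simplification:* The observer and the controlled plant satisfy the same pair of scalar inequalities. One short lemma therefore replaces the other two lemmas and the final small-gain computation.

That lemma is of Halanay type [7], and we claim no novelty for it. Versions with an additional difference inequality are known [8], and exponentially weighted suprema are used throughout [1,2]. The closest argument we know is the proof of Theorem 2.2 in [9], which gives a schedule-independent estimate for an observer without delays. Halanay's inequality is applied to a different controller, based on sequential predictors, in [10]. Moving initial data into a forcing term is a familiar device for linear delay equations. The two quadratic Lyapunov functions and the comparison of the applied input with $k'x$ are taken from [1].

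*Notation.*

* $|\cdot|$ is the Euclidean or induced norm, a prime denotes transposition, and $\|\cdot\|$ is the supremum norm.
* $x_t$ and $u_t$ are the histories $s\mapsto x(t+s)$ on $[-r,0]$ and $s\mapsto u(t+s)$ on $[-h,0)$.
* A partition of diameter at most $T$ is an increasing, unbounded sequence that starts at $0$ and has gaps at most $T$.
* $F(x):=Ax+f(x)$. This map is Lipschitz with constant $\Lambda:=nL+1$, and $F(0)=0$.

## 2. Globally Lipschitz Systems

Let the sampling times $\{\tau_i\}$ and the holding times $\{s_j\}$ be partitions of diameters at most $T_1$ and $T_2$. The controller has three parts.

**1st Component (Observer):** Let $p\in\Re^n$, a symmetric matrix $Q$ and constants $q,a>0$ satisfy

$$Q(A+pc')+(A+pc')'Q\le-2qI,\qquad Q\ge aI.\tag{2.1}$$

With $\theta\ge1$ and $\Delta:=\mathrm{diag}(1,\theta,\dots,\theta^{n-1})$, the observer is

$$\begin{aligned}\dot z(t)&=F(z(t))+bu(t-h)+\theta\Delta p\,(c'z(t)-w(t)),\\ \dot w(t)&=c'\big(F(z(t))+bu(t-h)\big),\quad t\in[\tau_i,\tau_{i+1}),\\ w(\tau_{i+1})&=y(\tau_{i+1}).\end{aligned}\tag{2.2}$$

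**2nd Component (Predictor):** For a bounded measurable $u$ on $[-h,0)$, let $\phi(z,u)$ be the value at time $0$ of the solution of $\dot X=F(X)+bu$ with $X(-h)=z$. We allow any map $\Phi$ that satisfies, for some $C\ge0$,

$$|\Phi(z,u)-\phi(z,u)|\le C(|z|+\|u\|)\quad\text{for all }z,u.\tag{2.3}$$

The predictor $\Phi_{l,m}$ of [1] is built as follows. Cut $[-h,0]$ into $m$ equal subintervals. On each, perform $l$ Picard iterations from the constant function, and pass the end value to the next subinterval. The following estimate is due to [6]; the Appendix contains a proof.

**Proposition 2.1:** *If $\ell:=\Lambda h/m<1$, then $\Phi_{l,m}$ satisfies (2.3) with $C=K\ell^{\,l+1}/(1-\ell)$, where $K$ does not depend on $l$.*

**3rd Component (Feedback):** Let $k\in\Re^n$, a symmetric matrix $P$ and constants $\mu,K_1>0$ satisfy

$$x'P(F(x)+bk'x)\le-2\mu\,x'Px\quad\text{for all }x,\qquad P\ge K_1I.\tag{2.4}$$

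This is hypothesis (3.15) of [1] with $d=0$. The input is

$$u(t)=k'\Phi(z(s_j),u_{s_j}),\qquad t\in[s_j,s_{j+1}).\tag{2.5}$$

**Theorem 2.2:** *Assume (2.1), (2.3), (2.4) and*

$$\theta\ge\max\big(1,\,2|Q|L\sqrt n/q\big),\tag{2.6}$$

$$\kappa_1:=\frac{2|Qp|(L+\theta)T_1}{q}\sqrt{\frac{|Q|}{a}}<1,\tag{2.7}$$

$$\kappa_2:=|k|(T_2+C)\left(1+\frac{\Lambda+|k|}{2\mu}\sqrt{\frac{b'Pb}{K_1}}\right)<1.\tag{2.8}$$

*Then there are $\sigma,\Theta>0$ with the following property. Take any sampling and holding partitions of diameters at most $T_1$ and $T_2$, any continuous $x_0$, any bounded measurable $u_0$, any $(z(0),w(0))=(z_0,w_0)$, and any measurable, locally bounded $\xi,d$. The closed loop (1.1), (2.2), (2.5) has a unique solution, and for all $t\ge0$*

$$\begin{aligned}|z(t)|+|w(t)|+\|x_t\|+\|u_t\|\le{}&\Theta e^{-\sigma t}\big(|z_0|+|w_0|+\|x_0\|+\|u_0\|\big)\\&+\Theta\sup_{0\le s\le t}e^{-\sigma(t-s)}\big(|\xi(s)|+|d(s)|\big).\end{aligned}\tag{2.9}$$

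To obtain Theorem 3.2 of [1], take $\Phi=\Phi_{l,m}$ and $s_j=jT_2$. The sampling schedules of [1] are partitions of diameter at most $T_1$. Its condition (3.17) says that $\kappa_1<1/2$, and its condition (3.18) is (2.6). Its condition (3.19) is (2.8) with $2\mu$ replaced by $\sqrt2\,\mu$, which is more restrictive. Finally, (2.9) is its estimate (3.20) with the factor $M\ge1$ replaced by $1$.

We need one lemma, whose proof is in the Appendix.

**Lemma 2.3 (Decay Under Delayed Feedback of Gain Below One):** *Let $\lambda,H>0$ and $0\le\kappa<1$. For every sufficiently small $\sigma>0$ there is $\Gamma>0$ such that the following holds. Let $V,\delta:[0,\infty)\to[0,\infty)$, with $V^2$ locally absolutely continuous and $\delta$ locally bounded, and put*

$$N(t):=\sup\{\max(V(s),\delta(s)):\ \max(0,t-H)\le s\le t\}.$$

*Suppose that, for some $B\ge V(0)$,*

$$\frac{d}{dt}V^2\le-\lambda(V^2-\delta^2)\ \text{ a.e.},\qquad\delta(t)\le\kappa N(t)+Be^{-\sigma t}\ \text{ for all }t\ge0.\tag{2.10}$$

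*Then $\max(V(t),\delta(t))\le\Gamma Be^{-\sigma t}$ for all $t\ge0$.*

**Proof of Theorem 2.2:** A bounded time interval contains finitely many sampling and holding times. At those times, $w$ and $u$ are updated from values already known. Between them, $(x,z,w)$ obeys a locally Lipschitz differential equation of linear growth with known bounded inputs. Hence there is a unique solution on $[0,\infty)$.

Put $H:=h+T_1+T_2$. Fix $\sigma$ small enough for Lemma 2.3 to apply with both $(\lambda,\kappa)=(\theta q/(2|Q|),\kappa_1)$ and $(\lambda,\kappa)=(2\mu,\kappa_2)$.

To prove (2.9) at a time $t^*$, we may set $\xi$ and $d$ to zero after $t^*$, since this does not change the solution on $[0,t^*]$. Define

$$D:=|z_0|+|w_0|+\|x_0\|+\|u_0\|+\sup_{0\le s\le t^*}e^{\sigma s}(|\xi(s)|+|d(s)|).$$

We write $\mathcal O$ for any function of $t$ bounded in norm by $\mathrm{const}\cdot De^{-\sigma t}$. The constant may depend on $\sigma$ and on the plant and design parameters, but not on $t^*$, the initial data, the inputs or the partitions. This class is preserved by sums, by bounded time shifts, and by suprema or integrals over windows of bounded length. A function bounded by $\mathrm{const}\cdot D$ on $[-H,H]$ is $\mathcal O$ there.

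We have $\xi,d=\mathcal O$, and it suffices to show that $x,u,z,w=\mathcal O$.

*Step 1: The initial data become disturbances.* Let $\bar x(t):=x(\max(t,0))$. Then

$$\dot{\bar x}(t)=F(\bar x(t))+bu(t-\tau)+v(t)\quad\text{for a.e. }t\ge-r,\tag{2.11}$$

where $v(t):=-F(x(0))-bu(t-\tau)$ for $t<0$ and $v(t):=g(x(t),u(t))d(t)$ for $t\ge0$. In both ranges $v=\mathcal O$. For $t\ge0$ define

$$e(t):=z(t)-\bar x(t-r),\qquad\eta(t):=w(t)-c'\bar x(t-r).$$

If $i\ge1$ and $\tau_i\ge r$, then $\eta(\tau_i)=\xi(\tau_i)$. Otherwise $|\eta(\tau_i)|\le3D$. So $\eta=\mathcal O$ at all sampling times.

*Step 2: The observer.* Let $\varepsilon:=\Delta^{-1}e$. Since $\Delta^{-1}A\Delta=\theta A$ and $c'\Delta=c'$, equations (2.2) and (2.11) give

$$\dot\varepsilon=\theta(A+pc')\varepsilon+\Delta^{-1}\big(f(z)-f(\bar x(t-r))\big)-\theta p\eta-\Delta^{-1}v(t-r).$$

Because $f$ is triangular and $\theta\ge1$, each entry of the second term is at most $L|\varepsilon|$ in modulus. Set

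$$V:=\sqrt{\varepsilon'Q\varepsilon},\qquad\delta:=\frac{2\sqrt{|Q|}}{q}\big(|Qp||\eta|+|Q||v(t-r)|\big).$$

By (2.1), (2.6) and Young's inequality,

$$\frac{d}{dt}V^2\le-\theta q|\varepsilon|^2+\frac{\theta q}{\sqrt{|Q|}}|\varepsilon|\delta\le-\frac{\theta q}{2}\Big(|\varepsilon|^2-\frac{\delta^2}{|Q|}\Big)\le-\frac{\theta q}{2|Q|}(V^2-\delta^2).$$

Between sampling times, $\dot\eta=c'\big(F(z)-F(\bar x(t-r))-v(t-r)\big)$, so $|\dot\eta|\le(L+\theta)|\varepsilon|+\mathcal O$. Integrating from the last sampling time and using $|\varepsilon|\le V/\sqrt a$, we get

$$|\eta(t)|\le(L+\theta)T_1N(t)/\sqrt a+\mathcal O.\tag{2.12}$$

Thus $\delta\le\kappa_1N+\mathcal O$. Also $V(0)\le\sqrt{|Q|}\,D$. Lemma 2.3 gives $V,\delta=\mathcal O$. Therefore $e=\mathcal O$, and $\eta=\mathcal O$ by (2.12).

*Step 3: The plant.* For $t\ge0$ let $\omega(t):=u(t-\tau)-k'x(t)$. Put $\beta:=\sqrt{b'Pb}/(2\mu)$ and now take

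$$V:=\sqrt{x'Px},\qquad\delta:=\beta|\omega|+\sqrt{v'Pv}/(2\mu),$$

with the corresponding $N$. We have $\dot x=F(x)+bk'x+b\omega+v$. By (2.4) and the Cauchy–Schwarz inequality for $P$,

$$\frac{d}{dt}V^2\le-4\mu V^2+4\mu V\delta\le-2\mu(V^2-\delta^2).$$

It remains to check that $\delta\le\kappa_2N+\mathcal O$. For $t<\tau$ the plant is driven by $u_0$, so Gronwall's inequality gives $x,\omega=\mathcal O$ there.

Let $t\ge\tau$, and let $s$ be the last holding time with $s\le t-\tau$. Put

$$S:=\Lambda\sup_{s-r\le\varsigma\le t}|\bar x(\varsigma)|+\sup_{s-r\le\varsigma\le t}|u(\varsigma-\tau)|.$$

This window lies in $[t-H,t]$. At its points $\varsigma\ge0$ we have $|x|\le V/\sqrt{K_1}$ and $|u(\varsigma-\tau)|\le|k||x|+\delta/\beta$. At its points $\varsigma<0$, which occur only if $t<H$, both signals are bounded by $D$. Hence

$$S\le\Big(\frac{\Lambda+|k|}{\sqrt{K_1}}+\frac1\beta\Big)N(t)+\mathcal O.\tag{2.13}$$

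By (2.5), $\omega(t)=k'\big(\Phi(z(s),u_s)-x(t)\big)$. We split this difference into three parts:

$$\begin{aligned}|\Phi(z(s),u_s)-\phi(z(s),u_s)|&\le CS+\mathcal O,\\ |\phi(z(s),u_s)-x(s+\tau)|&\le e^{\Lambda h}\Big(|e(s)|+\int_{s-r}^{s+\tau}|v|\Big)=\mathcal O,\\ |x(s+\tau)-x(t)|&\le T_2S+\mathcal O.\end{aligned}$$

The first line is (2.3), with $z(s)=\bar x(s-r)+\mathcal O$ from Step 2 and $\Lambda\ge1$. The second is Gronwall's inequality for (2.11) on $[s-r,s+\tau]$. The third is (2.11) integrated over $[s+\tau,t]$, whose length is at most $T_2$. Together with (2.13), they give

$$\delta(t)\le\beta|k|(T_2+C)S+\mathcal O\le\kappa_2N(t)+\mathcal O.$$

Since $V(0)\le\sqrt{|P|}\,D$, Lemma 2.3 yields $x,\omega=\mathcal O$.

Finally, $u(t)=k'x(t+\tau)+\omega(t+\tau)$, $z(t)=\bar x(t-r)+e(t)$ and $w(t)=c'\bar x(t-r)+\eta(t)$ are all $\mathcal O$. At negative times, $x$ and $u$ are bounded by $D$. Evaluating at $t=t^*$ gives (2.9). ◁

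**Remark 2.4:** In (2.12) the error $\eta$ is estimated from the most recent reset only, and the resets are never counted. This is why no lower bound on the sampling gaps enters (2.9).

## 3. Specialization to Linear Time Invariant Systems

Let $A,B,G,c$ now be arbitrary matrices of compatible sizes, with $B,c\in\Re^n$. Consider

$$\dot x(t)=Ax(t)+Bu(t-\tau)+Gd(t),\qquad y(\tau_i)=c'x(\tau_i-r)+\xi(\tau_i).$$

Use the controller (2.2), (2.5) with $F(x)=Ax$, $b=B$, $\theta=1$ and the exact predictor $\Phi=\phi$. The next statement contains Corollary 4.1 of [1].

**Corollary 3.1:** *If $A+Bk'$ and $A+pc'$ are Hurwitz and $T_1,T_2$ are sufficiently small, then the conclusion of Theorem 2.2 holds.*

**Proof:** Lyapunov's theorem provides $Q$ and $P$ satisfying (2.1) and (2.4). Repeat the proof above with $f=0$ and $C=0$. In Step 2, $|\dot\eta|\le|A'c||e|+\mathcal O$. In Step 3, take any positive $\beta\ge\sqrt{B'PB}/(2\mu)$ and $S=|A|\sup|\bar x|+|B|\sup|u|$. The two gains become

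$$\kappa_1=\frac{2|Qp||A'c|T_1}{q}\sqrt{\frac{|Q|}{a}},\qquad\kappa_2=|k|T_2\Big(|B|+\beta\,\frac{|A|+|B||k|}{\sqrt{K_1}}\Big).$$

Both are below one for small $T_1,T_2$. ◁

## 4. Plants With an Explicit Solution Map

This section is independent of the previous ones and has its own notation. Consider $\dot x(t)=f(x(t),u(t-\tau))$, with $f$ locally Lipschitz, $f(0,0)=0$, and inputs in a closed set $U\ni0$. The input equals $u_i:=u(iT)$ on $[iT,(i+1)T)$ for $i\ge0$. The measurements are $y_i=\psi(x(iT-r))$, with $\psi$ continuous and $\psi(0)=0$. Let $l$ be an integer with $lT<r+\tau<(l+1)T$.

**(H1)** *The delay-free plant is forward complete.*

**(H2)** *There are $k:\Re^n\to U$, $\alpha_0\in K_\infty$ and $\beta\in KL$ such that $|k(x)|\le\alpha_0(|x|)$ and the delay-free plant with $u_i=k(x(iT))$ satisfies $|x(t)|\le\beta(|x(0)|,t)$.*

**(H3)** *There are $p\ge1$ and a continuous map $R$ with $R(0)=0$ such that, with $N:=p+l+1$, every solution satisfies $x(iT-r)=R(u_{i-N},\dots,u_{i-l-1},y_{i-p},\dots,y_i)$ for $i\ge N$.*

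Hypothesis (H3) is the observability hypothesis of [1], applied to the samples $i-p,\dots,i$. Closedness of $U$ is not stated in [1]. We assume it because inequality (A.1) there needs $R$ to be bounded on bounded sets.

The feedback is $u_i=k(\hat x_i)$. Here $\hat x_i$ is the state reached from $R(u_{i-N},\dots,y_i)$ in time $r+\tau$ under the held values $u_{i-l-1},\dots,u_{i-1}$, the first of which acts for time $r+\tau-lT$.

**Theorem 4.1 ([1], Theorem 2.3, for closed $U$):** *Assume (H1)–(H3), and let $\nu(t):=\sup_{[t-r-pT,t]}|x|+\sup_{[t-NT,t)}|u|$. There is $\tilde\beta\in KL$ such that every closed-loop solution satisfies $\nu(t)\le\tilde\beta(\nu(0),t)$ for $t\ge0$. If all solutions of the loop in (H2) vanish for $t\ge jT$, then $x(t)=0$ for $t\ge(N+j)T+\tau$.*

## 5. Concluding Remarks

Once the initial data are treated as disturbances, the closed loop of Section 2 is a cascade of two loops of the form (2.10). Conditions (2.7) and (2.8) say that each loop has gain below one. The argument relies on global Lipschitz bounds and on known, constant delays, and we make no claim that the two conditions are sharp.

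## Appendix

**Proof of Lemma 2.3:** Take $\sigma<\lambda/2$ so small that $\bar\kappa:=\kappa\rho e^{\sigma H}<1$, where $\rho:=(1-2\sigma/\lambda)^{-1/2}$. Fix $t_1\ge0$ and put

$$M:=\sup_{0\le t\le t_1}e^{\sigma t}\max(V(t),\delta(t))<\infty,\qquad Y:=\kappa e^{\sigma H}M+B.$$

On $[0,t_1]$, the second inequality of (2.10) gives $\delta\le Ye^{-\sigma t}$. By the first, $W:=V^2-\rho^2Y^2e^{-2\sigma t}$ satisfies $\dot W\le-\lambda W$ a.e. Since $W(0)\le0$, we get $V\le\rho Ye^{-\sigma t}$. Hence $M\le\rho Y=\bar\kappa M+\rho B$, and $\Gamma=\rho/(1-\bar\kappa)$ works. ◁

**Proof of Proposition 2.1:** On a subinterval with left endpoint $t_0$ and initial value $\zeta$, the iterates are

$$X_0\equiv\zeta,\qquad X_{i+1}(t)=\zeta+\int_{t_0}^t(F(X_i)+bu).$$

The iteration is an $\ell$-contraction in the supremum norm, and $\|X_1-X_0\|\le\ell(|\zeta|+\|u\|)$. So $X_l$ lies within $\epsilon(|\zeta|+\|u\|)$ of the exact solution from $\zeta$, where $\epsilon:=\ell^{\,l+1}/(1-\ell)$. By induction on $i$, $X_i(t)$ is Lipschitz in $\zeta$ with constant $e^{\Lambda(t-t_0)}\le e^\ell$.

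By Gronwall's inequality, the exact solution from $z$ satisfies $|X|+\|u\|\le e^{j\ell}(|z|+\|u\|)$ after $j$ subintervals. The error $E_j$ after $j$ subintervals therefore obeys

$$E_0=0,\qquad E_{j+1}\le e^\ell E_j+\epsilon e^{j\ell}(|z|+\|u\|).$$

This gives (2.3) with $C=K\epsilon$ and $K=me^{\Lambda h}$. ◁

**Proof of Theorem 4.1 (following [1]):** Call a map *tame* if its norm is bounded by a $K_\infty$ function of the norm of its argument. Equivalently, it is bounded on bounded sets and tends to zero at zero. The maps $k,\psi,R$ are tame.

The map from initial state and input to the trajectory on a bounded interval is also tame. Indeed, for a forward complete system with inputs in a compact set, the states reachable in bounded time from a compact set form a bounded set [11, Proposition 5.1]. Smallness near zero follows from Gronwall's inequality.

The closed-loop solution on any bounded interval is a finite composition of these maps. So it exists for all time, and there is $\alpha\in K_\infty$ with $|x|,|u|\le\alpha(\nu(0))$ up to time $t_*:=NT+\tau$.

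For $i\ge N$, (H3) gives $\hat x_i=x(iT+\tau)$. From $t_*$ on, $x$ is therefore a solution of the loop in (H2), which proves the last assertion. It also gives $|x(t)|\le\beta(\alpha(\nu(0)),t-t_*)$ for $t\ge t_*$, and $|u_i|\le\alpha_0(|x(iT+\tau)|)$ for $i\ge N$. Both windows in $\nu(t)$ lie in $[t-NT,t]$. With $t_2:=t_*+(N+1)T$ we may thus take

$$\tilde\beta(s,t)=2\alpha(s)e^{t_2-t}+(\mathrm{id}+\alpha_0)\big(\beta(\alpha(s),\max(0,t-t_2))\big).\qquad◁$$
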